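# Pairwise Multi-Study *R*-Learner for Optimal Inference on Heterogeneous Treatment Effects Across Many Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** Combining studies is a natural way to learn how a treatment effect varies with patient characteristics. When each study has its own propensity score and outcome regression, however, the bias from estimating these functions limits how many studies can be combined. We determine this limit in the series model of the multi-study $R$-learner. Consider $n$ individuals in $K\le n^{1-\kappa}$ studies of comparable size, with $\kappa>0$ arbitrary, $p$ covariates, and nuisance functions of combined Hölder smoothness $s>p/2$. We prove that the minimax rate for the overall treatment effect at a covariate value is $n^{-1/2}+(K/n^2)^{s/(2s+p)}$. Root-$n$ estimation is therefore possible if and only if $K=O(n^{1-p/(2s)})$. The rate is attained by a new estimator, which compares individuals within a study using weights computed from the covariates of all studies. Below the threshold, it is asymptotically normal without any condition on the covariate density, and efficient under homoscedasticity. For densities bounded above and below, it remains asymptotically normal beyond the threshold.

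**Key words:** Causal inference; Heterogeneous treatment effect; Incidental parameters; Minimax rate; Multiple studies; $R$-learner.

## 1. Introduction

A single study is seldom large enough to estimate a heterogeneous treatment effect (HTE) precisely. Research networks address this by assembling data from many hospitals or cohorts, which can differ in whom they enroll, whom they treat, and how their patients respond. Adding studies reduces variance, but it does not reduce the bias left by adjusting for confounding within each one. It is therefore important to know how many studies can be combined before this bias takes over.

Shyr et al. (2023) extended the $R$-learner of Nie and Wager (2021) to studies with different treatment effects and nuisance functions. Their target averages the study-specific HTEs with multinomial logistic membership probabilities. Their main theorem states root-$n$ asymptotic normality for a fixed number $K$ of studies, homoscedastic errors, and nuisance errors of order $n^{-r}$ with $r>1/4$. Chen and Mukherjee (2026) allow a growing number of studies whose target parameters form clusters. For equal study sizes, their normality result also needs nuisance errors that are $o(n^{-1/4})$ in the pooled sample size. Over Hölder classes of smoothness $s/2$ in $p$ dimensions, this requires $K=o(n^{1/2-p/(2s)})$.

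Sharper results are available in neighboring problems. For one study, higher-order and undersmoothed estimators weaken the smoothness requirements (Robins et al., 2008, 2009; Newey and Robins, 2018), and Kennedy et al. (2024) and Hou and Li (2026) derive minimax rates for HTEs. With many groups, Bonhomme et al. (2026) remove bias to any fixed order in likelihood models with finitely many nuisance parameters per group. Zeng et al. (2024) and Tan and Syrgkanis (2026) obtain the minimax rate for an average effect when the group label is the only covariate. Our problem has a growing number of groups and unknown functions in every group.

We establish four results. 1) Root-$n$ asymptotic normality holds whenever $K=o(n^{1-p/(2s)})$, without homoscedasticity. This allows $\sqrt n$ times as many studies as the $n^{-1/4}$ condition. 2) Under homoscedasticity, the variance attains the efficiency bound throughout this range. 3) The threshold is sharp, and we find the minimax rate beyond it, up to constants, for every $K\le n^{1-\kappa}$. 4) Asymptotic normality continues to hold at the slower rate.

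Several ingredients come from earlier work. For pairwise differencing and its small-bandwidth limit theory, see Honoré and Powell (2005) and Cattaneo et al. (2025). Empirical projection kernels appear in Liu et al. (2017). Our correction of the membership probabilities uses the split-sample Taylor expansion of Koltchinskii and Li (2023). The way we combine resolutions resembles the truncation in Robins et al. (2008) and multilevel Picard iteration (E et al., 2019). The lower bound combines random-sign priors (Robins et al., 2009) with a connected-component argument (Shen et al., 2020).

Section 2 constructs the estimator, Section 3 states its properties, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methods

### 2.1 Problem Setup

We observe $n$ independent copies $O_i$ of $O=(Y,X,A,S)$. Here $Y$ is a real outcome, $X\in[0,1]^p$ has unknown law $F$, $A\in\{0,1\}$ is the treatment, and $S\in\{1,\dots,K\}$ is the study. Both $K$ and the law of $O$ may depend on $n$. Write $\bar n=n/K$ and

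$$p(k\mid x)=\mathrm{pr}(S=k\mid X=x),\quad e_k(x)=E(A\mid X=x,S=k),\quad m_k(x)=E(Y\mid X=x,S=k).$$

**Definition 1.** With potential outcomes $Y(0)$ and $Y(1)$, the study-specific and overall HTEs are

$$\tau_k(x)=E\{Y(1)-Y(0)\mid X=x,S=k\},\qquad \tau(x)=\sum_kp(k\mid x)\tau_k(x).$$

We estimate $\tau(x_0)$ at a fixed $x_0\in[0,1]^p$. Let $v$ and $z$ be known vectors of basis functions of fixed lengths, each with first entry 1. We use $|\cdot|$ for the Euclidean or Frobenius norm and $B$ for a fixed constant.

**Assumption 1 (Identification).** $Y=Y(A)$, and $E\{Y(a)\mid A=a,X,S\}=E\{Y(a)\mid X,S\}$ for $a=0,1$.

**Assumption 2 (Series models).** $\tau_k(x)=v(x)^\top\beta_k$ and $p(k\mid x)=\omega_k(x;\gamma)/K$, where

$$\omega_k(x;\gamma)=\frac{\exp\{z(x)^\top\gamma_k\}}{K^{-1}\sum_l\exp\{z(x)^\top\gamma_l\}},\qquad \sum_k\gamma_k=0,\qquad |\beta_k|,|\gamma_k|\le B.$$

We abbreviate $\omega_k(x)=\omega_k(x;\gamma)$. For arrays $h=(h_1,\dots,h_K)$, put $\langle h,h'\rangle=K^{-1}\sum_kh_k^\top h'_k$, $\|h\|_2^2=\langle h,h\rangle$ and $\|h\|_\infty=\max_k|h_k|$. The parameter $\gamma$ lies in $\mathcal V=\{h:\sum_kh_k=0\}$.

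### 2.2 Pairwise Robinson's Transformation

Within each study, the transformation of Robinson (1988) reads

$$Y-m_S(X)=\{A-e_S(X)\}\tau_S(X)+\varepsilon,\qquad E(\varepsilon\mid A,X,S)=0.$$

The loss in the arXiv version of Shyr et al. (2023) instead averages over the label, regressing $Y-E(Y\mid X)$ on the vectors $\{A-e_k(X)\}p(k\mid X)v(X)$. This can leave confounding by study. For example, take two equally likely studies with $v=1$, $e_1=1/4$ and $e_2=3/4$, and let $Y$ be $1(S=2)$ plus independent noise. The two regressors span all functions of $A$. With the nuisance functions and membership probabilities known, the estimate of $\tau$ is thus the pooled difference in means. It converges to $1/2$, although $\tau=0$. Their Proposition 1 fails in this example, so we use their model and estimand but none of their results.

We keep the label and share only the covariates across studies. Take $N$ observations from the pooled sample, and let $H$ be an $N\times N$ orthogonal projection matrix computed from their covariates. Put $H^\perp=\mathbb I-H$. We identify a function of $x$ with its vector of values at these covariates, and multiply such vectors entrywise.

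**Proposition 1.** *Let $W$ and $W'$ be real functions of an observation, with means $f,f'$ and covariance $c$ given $X$ and $S=k$. For a function $g$ of $x$, put $u=g\omega_k$. Given the covariates, the expectation of*

$$K^2\sum_{i<j}H_{ij}1(S_i=S_j=k)\,g_ig_j(W_i-W_j)(W'_i-W'_j)$$

*equals*

$$\sum_i(1-H_{ii})u_i^2c_i+(uf)^\top H^\perp(uf')-\{u(c+ff')\}^\top H^\perp u.\tag{1}$$

Let $D=Av(X)$ and $Z=Y-A\tau_S(X)$. If $W$ is an entry of $D$ and $W'=Z$, then $c=0$, and only approximation errors remain in (1). Because $H$ uses all studies, its rank may far exceed the size of any one of them.

### 2.3 Pairwise Multi-study *R*-Learner

Fix an integer $J$ and split the sample into $Q=2J+2$ folds $I_1,\dots,I_Q$ of size $N=n/Q$, discarding fewer than $Q$ observations if necessary. Let $s$ be the smoothness index in Assumption 4 below. Choose an integer $L$ such that

$$M=2^{Lp}=\lambda_nM_*,\qquad M_*=(n\bar n)^{p/(2s+p)},\qquad 1\le\lambda_n=O(\log n).\tag{2}$$

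Put $L_0=\min(L,\lfloor p^{-1}\log_2\bar n\rfloor)$, $\Lambda=L-L_0$, and $\delta_\ell=2^{-L_0-\ell}$ for $0\le\ell\le\Lambda$. On each fold, let $H_\ell$ project onto the functions that are polynomials of degree less than $s$ on every dyadic cube of side $\delta_\ell$. For a law $\mathbb P$ on $[0,1]^p$, define $\Phi_{\mathbb P}:\mathcal V\to\mathcal V$ by

$$\Phi_{\mathbb P}(\gamma')_k=\int z(x)\{\omega_k(x;\gamma')-1\}\,d\mathbb P(x).$$

We write $\Phi_q$ when $\mathbb P$ is the empirical covariate law of $I_q$. The estimator has four steps.

**Step 1: Pilot estimates.** Let $\tilde\gamma\in\mathcal V$ be the multinomial maximum likelihood estimate from $I_1$, and put $\tilde\omega_k=\omega_k(\cdot;\tilde\gamma)$. Divide $[0,1]^p$ into $\lceil\bar n^{1/(2p)}\rceil^p$ equal cubes. Let $\bar A_i$ be the mean treatment among members of $I_2$ in the same study and cube as $i$, and set

$$\tilde G_k=\frac KN\sum_{i\in I_2}1(S_i=k)(A_i-\bar A_i)^2v(X_i)v(X_i)^\top.$$

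**Step 2: Membership probabilities.** For $\rho\in\mathcal V$ near zero, let $\Psi(\rho)_k=\omega_k[x_0;\Phi_2^{-1}\{\Phi_2(\tilde\gamma)+\rho\}]$. Compute

$$\hat\rho^{(j)}_k=\frac1N\sum_{i\in I_{2+j}}z(X_i)\{K1(S_i=k)-\tilde\omega_k(X_i)\},\qquad
\hat\omega=\sum_{j=0}^J\frac{\nabla^j\Psi(0)[\hat\rho^{(1)},\dots,\hat\rho^{(j)}]}{j!}.$$

**Step 3: Study-specific effects.** On a given fold, define

$$(\hat G_{k\ell},\hat C_{k\ell})=\frac{K^2}N\sum_{i<j}\frac{H_{\ell,ij}1(S_i=S_j=k)}{\{\tilde\omega_k(X_i)\tilde\omega_k(X_j)\}^{1/2}}(D_i-D_j)\big((D_i-D_j)^\top,\ Y_i-Y_j\big),$$

and $\hat G_{k,-1}=0$. A superscript $(j)$ indicates that fold $I_{J+2+j}$ is used. Starting from $b^{(0)}_{k\ell}=0$, compute for $j=1,\dots,J$ and $\ell=0,\dots,\Lambda$

$$b^{(j)}_{k\ell}=b^{(j-1)}_{k\ell}+\tilde G_k^{-1}\Big\{\hat C^{(j)}_{k\ell}-\sum_{t=0}^{\ell}\big(\hat G^{(j)}_{kt}-\hat G^{(j)}_{k,t-1}\big)b^{(j-1)}_{k,\ell-t}\Big\}.\tag{3}$$

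Set $\hat\beta_k=b^{(J)}_{k\Lambda}$.

**Step 4: Aggregation.** Form $K^{-1}\sum_k\hat\omega_kv(x_0)^\top\hat\beta_k$, using zero if any step is undefined. Repeat for all $Q$ cyclic rotations of the folds, and let $\hat\tau(x_0)$ be the average.

One cannot simply solve $\hat G_{k\Lambda}b=\hat C_{k\Lambda}$. With uniform covariates and $K\gg n^{4s/(4s+p)}$, most studies have no two members in the same finest cube, so $\hat G_{k\Lambda}=0$. Recursion (3) avoids this inversion. It also multiplies fine-resolution terms only by coarse-resolution ones, which controls the variance.

## 3. Theoretical Analysis

We first expand the estimator into a linear and a quadratic term. The expansion gives its limit distribution, and we then show that neither its variance nor its rate can be improved.

### 3.1 Assumptions

The Hölder norm of order $t>0$ bounds all derivatives up to order $\lceil t\rceil-1$, together with the Hölder constants of exponent $t-\lceil t\rceil+1$ of the highest ones.

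**Assumption 3 (Boundedness).** We have $1/B\le e_k\le1-1/B$, $E(Y^4\mid A,X,S)\le B$ and $\mathrm{var}(Y\mid A,X,S)\ge1/B$. The eigenvalues of $E\{v(X)v(X)^\top\}$ and $E\{z(X)z(X)^\top\}$ are at least $1/B$.

**Assumption 4 (Smoothness).** Every $e_k$ and $m_k$ has Hölder norm at most $B$, of orders $s_e>0$ and $s_m>0$ respectively, and

$$s=s_e+\min(s_e,s_m)>p/2.$$

The entries of $v$ and $z$ are Hölder of order $s$.

**Assumption 5 (Number of studies).** $K\le n^{1-\kappa}$ for a fixed $\kappa>0$.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–5. Nothing relates the nuisance functions of different studies, and $F$ need not have a density. We take $J$ to be fixed and larger than a constant depending only on $(p,s_e,s_m,\kappa)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $K$ or the law. Limits hold along every sequence $P_n\in\mathcal P_n$.

### 3.2 Results

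Define

$$G_k=E[\omega_k(X)e_k(X)\{1-e_k(X)\}v(X)v(X)^\top],\qquad a_k=\omega_k(x_0)G_k^{-1}v(x_0),$$

$$w_k=\omega_k(x_0)\{\tau_k(x_0)-\tau(x_0)\}z(x_0),\qquad h^*=\{\nabla\Phi_F(\gamma)\}^{-1}w.$$

The influence function is $\varphi=\varphi_1+\varphi_2$, with uncorrelated components

$$\varphi_1=a_S^\top v(X)\{A-e_S(X)\}\varepsilon,\qquad \varphi_2=z(X)^\top\Big\{h^*_S-\sum_kp(k\mid X)h^*_k\Big\}.$$

Put $V_n=E(\varphi^2)$. For the quadratic term, let

$$\psi_{ij}=1(S_i=S_j)\frac{a_{S_i}^\top(D_i-D_j)(Z_i-Z_j)}{\{\omega_{S_i}(X_i)\omega_{S_i}(X_j)\}^{1/2}},\qquad U_n=\frac Kn\sum_{q=1}^Q\ \sum_{i<j\in I_q}H_{\Lambda,ij}\tilde\psi_{ij}.$$

Here $\tilde\psi_{ij}=\psi_{ij}-E(\psi_{ij}\mid O_i)-E(\psi_{ij}\mid O_j)+E(\psi_{ij})$, and these expectations also condition on all covariates. Finally, let

$$K_*=n^{1-p/(2s)},\qquad r_n=n^{-1/2}+(K/n^2)^{s/(2s+p)},\qquad \bar r_n=\{(1+M/\bar n)/n\}^{1/2}.$$

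By (2), $r_n\lesssim\bar r_n\le\lambda_n^{1/2}r_n$ and $M^{-s/p}\le\lambda_n^{-s/p}\bar r_n$. Also, $K=o(K_*)$ is equivalent to $M_*=o(\bar n)$.

**Lemma 1.** *Under Assumptions 1–5, $V_n\asymp1$, $E(U_n^2)\lesssim M/(n\bar n)$, and*

$$\hat\tau(x_0)-\tau(x_0)=\frac1n\sum_{i=1}^n\varphi(O_i)+U_n+O_p(M^{-s/p})+o_p(\bar r_n).\tag{4}$$

**Theorem 1 (Asymptotic Normality).** *Suppose Assumptions 1–5 hold and $\lambda_n\to\infty$.*

*(a) If $K=o(K_*)$, let $\lambda_n$ grow slowly enough that $M=o(\bar n)$. Then*

$$(n/V_n)^{1/2}\{\hat\tau(x_0)-\tau(x_0)\}\overset d\to N(0,1).$$

*(b) Let $K$ be unrestricted apart from Assumption 5, and suppose $F$ has a density between $1/B$ and $B$. Let $\varsigma_n^2$ be the variance of $n^{-1}\sum_i\varphi(O_i)+U_n$ given the covariates. Then $\varsigma_n\asymp\bar r_n$ with probability tending to one, and*

$$\{\hat\tau(x_0)-\tau(x_0)\}/\varsigma_n\overset d\to N(0,1).$$

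For example, with $p=2$ and $s_e=s_m=2$, part (a) allows $K=o(n^{3/4})$, whereas the $n^{-1/4}$ condition allows $K=o(n^{1/4})$.

Both parts give confidence intervals. In case (a), the $Q$ rotated estimates are asymptotically independent and identically normal, so their Student interval with $Q-1$ degrees of freedom is asymptotically exact. In case (b), the range of the estimates from six disjoint subsamples has limiting coverage $31/32$, as in Kuchibhotla et al. (2024).

**Theorem 2 (Efficiency).** *In the setting of Theorem 1(a), suppose $\mathrm{var}(Y\mid A,X,S=k)=\sigma_k^2$ under $P_n$. Then*

$$V_n=\sum_kp(k\mid x_0)^2\sigma_k^2\,v(x_0)^\top(G_k/K)^{-1}v(x_0)+\langle w,h^*\rangle.\tag{5}$$

*There are laws $P_{n,t}$ with $P_{n,0}=P_n$ and HTEs $\tau_{n,t}$ such that, for bounded $t$ and large $n$, Assumptions 1–5 hold with $2B$ in place of $B$, and every estimator $\check\tau$ satisfies*

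$$\lim_{T\to\infty}\liminf_{n\to\infty}\sup_{|t|\le T}\frac n{V_n}E_{n,t}\{\check\tau-\tau_{n,t}(x_0)\}^2\ge1.$$

*Under each $P_{n,t}$, $(n/V_n)^{1/2}\{\hat\tau(x_0)-\tau_{n,t}(x_0)\}\overset d\to N(0,1)$.*

For $K=1$, (5) is the classical bound for partially linear regression (Chamberlain, 1992). The second term is the cost of estimating the membership probabilities. If they are known, the same proof gives the first term as the bound. For fixed $K$, that term is the variance of an ensemble of separate oracle $R$-learners, so no regular estimator can improve on such an ensemble in this model.

**Theorem 3 (Minimax Rate).** *(a) If $\lambda_n$ is bounded, then*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\{|\hat\tau(x_0)-\tau(x_0)|>Tr_n\}=0.$$

*(b) Suppose $B\ge4$ and the uniform law on $[0,1]^p$ satisfies the eigenvalue conditions in Assumption 3. There is $c>0$ such that, for large $n$,*

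$$\inf_{\check\tau}\sup_{P\in\mathcal P_n}P\{|\check\tau-\tau(x_0)|\ge cr_n\}\ge1/4.$$

*In particular, uniformly root-$n$ consistent estimation is possible if and only if $K=O(K_*)$.*

The lower bound holds even if $X$ is known to be uniform, the studies equally likely, and all $\tau_k$ equal to one constant. The slower rate thus comes entirely from heterogeneity in the nuisance functions. Assuming a common treatment effect would not improve it.

## 4. Discussion

We have determined how the attainable accuracy for the overall HTE depends on the number of studies. The optimal rate is reached even when the individual $\hat\beta_k$ are very noisy, because their biases are small and their fluctuations average out.

The bound on $\gamma$ keeps the studies comparable in size, and some such condition is needed. With unrestricted group probabilities, root-$n$ estimation fails beyond $K\asymp\sqrt n\log n$ even without continuous covariates (Zeng et al., 2024).

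Our results have other limits. The bases $v$ and $z$ are fixed, and the tuning uses the smoothness indices. Hölder conditions replace the generic machine learning rate condition of Shyr et al. (2023), so other nuisance classes are not covered. We have not treated studies smaller than every power of $n$. Finally, the results are asymptotic, and we have not evaluated the cost of the sample splitting in finite samples.

## 5. Appendix

"With high probability" means with probability tending to one. Concentration inequalities are combined with a union bound over the $K\le n$ studies. We put $\epsilon_n=(\log n/\bar n)^{1/2}$. The exponent $\nu>0$ may decrease from line to line, but depends only on $(p,s_e,s_m,\kappa)$. Assumptions 2 and 3 imply that $\omega_k\asymp1$, that the eigenvalues of $G_k$ are of order one, and that $|a_k|\asymp1$.

**Proof (Proposition 1).** The pair $(i,j)$ contributes $H_{ij}u_iu_j\{c_i+c_j+(f_i-f_j)(f'_i-f'_j)\}$ to the expectation. The covariance terms sum to

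$$\sum_iu_ic_i\sum_{j\ne i}H_{ij}u_j=\sum_iu_ic_i\{(1-H_{ii})u_i-(H^\perp u)_i\}.$$

Since $H_{ij}=-H^\perp_{ij}$ for $i\ne j$, the other terms sum to

$$-\tfrac12\sum_{i,j}H^\perp_{ij}u_iu_j(f_i-f_j)(f'_i-f'_j)=(uf)^\top H^\perp(uf')-(uff')^\top H^\perp u.\qquad\square$$

**Lemma A1 (Membership probabilities).** *We have $\|h^*\|_\infty\lesssim1$. With high probability, $\|\tilde\gamma-\gamma\|_\infty+\|\hat\omega-\omega(x_0)\|_\infty\lesssim\epsilon_n$. Moreover,*

$$K^{-1}\sum_k\{\hat\omega_k-\omega_k(x_0)\}\tau_k(x_0)=N^{-1}\sum_{i\in I_3}\varphi_2(O_i)+o_p(n^{-1/2}).$$

**Proof.** *Inverting $\Phi$.* Suppose $\int zz^\top d\mathbb P\succeq\mathbb I/(2B)$. This holds for $F$ and, with high probability, for the empirical law of each fold. Differentiation gives

$$\nabla\omega_k[h]=\omega_kz^\top(h_k-\bar h),\qquad \bar h(x)=K^{-1}\sum_l\omega_l(x)h_l,\tag{6}$$

with all weights evaluated at the current parameter $\gamma'$. For $h\in\mathcal V$ and $\|\gamma'\|_\infty\le B+2$,

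$$\langle h,\nabla\Phi_{\mathbb P}h\rangle=\int\min_tK^{-1}\sum_k\omega_k(z^\top h_k-t)^2d\mathbb P\gtrsim\int K^{-1}\sum_k(z^\top h_k)^2d\mathbb P\gtrsim\|h\|_2^2.$$

So the symmetric operator $\nabla\Phi_{\mathbb P}$ has a bounded inverse in $\|\cdot\|_2$. If $y=\nabla\Phi_{\mathbb P}h$, then

$$\Big(\int\omega_kzz^\top d\mathbb P\Big)h_k=y_k+\int\omega_kzz^\top\bar h\,d\mathbb P,\qquad |\bar h|\lesssim\|h\|_2\lesssim\|y\|_\infty.$$

Hence the inverse is also bounded in $\|\cdot\|_\infty$, and $\|h^*\|_\infty\lesssim1$.

The derivative is positive definite everywhere, so $\Phi_{\mathbb P}$ is injective. Suppose $\|\gamma'\|_\infty\le B+1$ and $\|\rho\|_\infty$ is below a small constant. The solution of $\dot\gamma(t)=\nabla\Phi_{\mathbb P}\{\gamma(t)\}^{-1}\rho$ started at $\gamma'$ then stays in the ball of radius $B+2$ for $0\le t\le1$. Therefore $\Phi_{\mathbb P}^{-1}\{\Phi_{\mathbb P}(\gamma')+\rho\}$ exists, is smooth in $\rho$, and is within $O(\|\rho\|_\infty)$ of $\gamma'$.

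*Derivatives of $\Psi$.* Consider the following property of a multilinear map $T$:

$$\|T[h^1,\dots,h^j]\|_u\lesssim\|h^i\|_u\prod_{i'\ne i}\|h^{i'}\|_\infty\quad\text{for every }i\text{ and }u\in\{2,\infty\}.\tag{7}$$

It holds for coordinatewise products and for averages over $k$ with bounded weights. It is preserved by finite sums, integration over $x$, and composition. By (6), it holds for each derivative of $\omega$ and $\Phi_{\mathbb P}$. Each derivative of $\Psi$ is a finite sum of compositions of these maps and $(\nabla\Phi_2)^{-1}$. Thus (7) holds for $\nabla^j\Psi(\rho)$, $1\le j\le J+1$, on a $\|\cdot\|_\infty$-ball of fixed radius.

*Bias.* The likelihood equation is

$$\Phi_1(\tilde\gamma)_k-\Phi_1(\gamma)_k=N^{-1}\sum_{i\in I_1}z(X_i)\{K1(S_i=k)-\omega_k(X_i)\}.$$

By Bernstein's inequality, the right side is uniformly $O(\epsilon_n)$ with high probability. So $\tilde\gamma$ exists and $\|\tilde\gamma-\gamma\|_\infty\lesssim\epsilon_n$.

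Given $I_1$ and $I_2$, the $\hat\rho^{(j)}$ are independent with mean $\rho=\Phi_F(\gamma)-\Phi_F(\tilde\gamma)$. With high probability, $\|\rho\|_\infty+\|\hat\rho^{(j)}\|_\infty\lesssim\epsilon_n$, and (7) gives the bound on $\hat\omega$. Put $\rho^*=\Phi_2(\gamma)-\Phi_2(\tilde\gamma)$, so that $\Psi(\rho^*)=\omega(x_0)$. Hoeffding's inequality given $I_1$ yields $\|\rho^*-\rho\|_\infty\lesssim\epsilon_n(\log n/n)^{1/2}$ with high probability. When $(J+1)\kappa>1$, Taylor's theorem gives

$$\Big\|\omega(x_0)-\sum_{j=0}^J\frac{\nabla^j\Psi(0)[\rho,\dots,\rho]}{j!}\Big\|_\infty\lesssim\epsilon_n^{J+1}+\epsilon_n(\log n/n)^{1/2}=o(n^{-1/2}).$$

*Fluctuations.* Take the inner product with $\{\tau_k(x_0)\}_k$, and replace the arguments $\rho$ by the $\hat\rho^{(i)}$ one at a time. In the term of order $j$, each replacement adds $\langle y,\hat\rho^{(i)}-\rho\rangle$, where $y$ does not depend on fold $I_{2+i}$. By (7), $\|y\|_2\lesssim\epsilon_n^{j-1}$ with high probability. The added term has conditional mean zero and variance $O(\|y\|_2^2/N)$, so orders $j\ge2$ contribute $o_p(n^{-1/2})$.

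For $j=1$, (6) gives $y=\{\nabla\Phi_2(\tilde\gamma)\}^{-1}\tilde w$, where $\tilde w$ is $w$ with $\tilde\gamma$ in place of $\gamma$. Then

$$\|y-h^*\|_2\lesssim\|\tilde w-w\|_2+\|\{\nabla\Phi_2(\tilde\gamma)-\nabla\Phi_F(\gamma)\}h^*\|_2=o_p(1)$$

by (7) and Hoeffding's inequality. Thus $\langle y,\hat\rho^{(1)}-\rho\rangle$ is a centered average over $I_3$ of a function whose $L_2$ distance from $\varphi_2$ is $o_p(1)$. $\square$

Lemmas A2 and A3 condition on folds $I_1,\dots,I_{J+2}$ and on all covariates. Their bounds hold on a conditioning event of high probability. For an array $\Theta=(\Theta_k)_k$ of random vectors or matrices, let $\mathrm{sd}(\Theta)^2$ be the largest eigenvalue of the covariance matrix of all its entries. Put $\hat R_{k\ell}=\hat C_{k\ell}-\hat G_{k\ell}\beta_k$, and let $H^\circ$ denote $H$ with its diagonal set to zero. Both $H$ and its diagonal lie between $0$ and $\mathbb I$, so $H^\circ$ has operator norm at most one.

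**Lemma A2 (Pair statistics).** *Uniformly in $k$, $\ell$ and the folds of Step 3:*

*(a) $|E\hat R_{k\ell}|\lesssim\delta_\ell^s$, and $|E(\hat G_{k\ell}-\hat G_{k,\ell-1})|\lesssim\delta_\ell^s+\delta_\ell^{-p}/n$ for $\ell\ge1$.*

*(b) $|\tilde G_k-G_k|+|E\hat G_{k0}-G_k|\lesssim n^{-\nu}$.*

*(c) Let $\xi_{ik}=K1(S_i=k)f_k(O_i)$, where $E(f_k^2\mid X,S=k)\le t^2$. Define $\xi'_{ik}$ and $t'$ likewise. Then $\Theta_k=N^{-1}\sum_{i\ne j}H_{\ell,ij}\xi_{ik}\xi'_{jk}$ satisfies*

$$\mathrm{sd}(\Theta)\lesssim tt'\,2^{\ell p/2}\bar n^{-1/2}.$$

*In particular, $\mathrm{sd}(\hat G_{\cdot\ell})+\mathrm{sd}(\hat R_{\cdot\ell})\lesssim2^{\ell p/2}\bar n^{-1/2}$.*

**Proof.** (a) Let $f$ have bounded Hölder norm of order $t\le s$. Taylor approximation on each cube and a count of the cubes give, for any covariate values,

$$|H_\ell^\perp f|\lesssim N^{1/2}\delta_\ell^t,\qquad \sum_iH_{\ell,ii}=\sum_{i,j}H_{\ell,ij}^2\lesssim\delta_\ell^{-p}.\tag{8}$$

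The function $u=\omega_k\tilde\omega_k^{-1/2}$ is Hölder of order $s$, uniformly in $k$ and $K$. In study $k$, the conditional means of $D$ and $Z$ are $e_kv$ and $\mu_k=m_k-e_k\tau_k$, which have orders $s_e$ and $\min(s_e,s_m)$. Proposition 1 and the Cauchy–Schwarz inequality give the bound on $E\hat R_{k\ell}$. Since $2s_e\ge s$, they also give

$$E\hat G_{k\ell}=N^{-1}\sum_i\{u^2e_k(1-e_k)vv^\top\}(X_i)+O(\delta_\ell^s+\delta_\ell^{-p}/n).\tag{9}$$

The first term does not depend on $\ell$, which proves (a).

(b) Since $s>p/2$ and $\bar n\ge n^\kappa$, we have $n^\nu\lesssim\delta_0^{-p}\le M\lesssim n^{1-\nu}$. Also $u^2=\omega_k+O(\epsilon_n)$. The bound on $E\hat G_{k0}$ follows from (9) and Hoeffding's inequality.

For $\tilde G_k$, condition instead on the covariates and labels in $I_2$. Every study has $O(\bar n)$ members with high probability. If $r$ individuals share the study and cube of $i$, then

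$$E(A_i-\bar A_i)^2=e_k(X_i)\{1-e_k(X_i)\}+O(1/r+n^{-\nu}).$$

Within a study, the terms $1/r$ sum to at most the number of cubes, which is $O(\bar n^{1/2})$. Changing one treatment changes $\tilde G_k$ by $O(1/\bar n)$. McDiarmid's inequality therefore places $\tilde G_k$ within $O(n^{-\nu})$ of $(K/N)\sum_i1(S_i=k)\{e_k(1-e_k)vv^\top\}(X_i)$. This is $G_k+O(\epsilon_n)$ by Bernstein's inequality.

(c) Let $\sum_ky_k^2=1$ and apply the Hoeffding decomposition to $\sum_ky_k\Theta_k$. We have $|E\xi_{ik}|\lesssim t$, $E\xi_{ik}^2\lesssim Kt^2$, and $\xi_{ik}\xi_{il}=0$ for $k\ne l$. One linear part has variance at most

$$N^{-2}\sum_{i,k}y_k^2E(\xi_{ik}^2)(H_\ell^\circ E\xi'_{\cdot k})_i^2\lesssim(tt')^2K/N,$$

and the other is symmetric. The degenerate terms of distinct unordered pairs are uncorrelated. Their total variance is at most

$$2N^{-2}\sum_{i\ne j}H_{\ell,ij}^2\sum_ky_k^2E(\xi_{ik}^2)E(\xi_{jk}'^2)\lesssim(tt')^2\delta_\ell^{-p}/\bar n^2.$$

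Now use $\delta_\ell^{-p}\le2^{\ell p}\bar n$. Expanding the pair differences expresses each entry of $\hat G_{k\ell}$ and $\hat R_{k\ell}$ as a sum of four such statistics with $t,t'\lesssim1$. $\square$

**Lemma A3 (Recursion).** *We have*

$$\hat\beta_k-\beta_k=E(\hat\beta_k-\beta_k)+\tilde G_k^{-1}\big(\hat R^{(J)}_{k\Lambda}-E\hat R^{(J)}_{k\Lambda}\big)+\Omega_k,$$

*where $\max_k|E(\hat\beta_k-\beta_k)|\lesssim M^{-s/p}$, $E\Omega=0$, and $\mathrm{sd}(\Omega)\lesssim n^{-\nu}K^{1/2}\bar r_n$.*

**Proof.** Put $\Delta^{(j)}_{k\ell}=b^{(j)}_{k\ell}-\beta_k$. Define $\Gamma_{k0}=\mathbb I-\tilde G_k^{-1}\hat G_{k0}$, and $\Gamma_{kt}=-\tilde G_k^{-1}(\hat G_{kt}-\hat G_{k,t-1})$ for $t\ge1$. The increments of $\hat G$ telescope, so (3) becomes

$$\Delta^{(j)}_{k\ell}=\tilde G_k^{-1}\hat R^{(j)}_{k\ell}+\sum_{t=0}^\ell\Gamma^{(j)}_{kt}\Delta^{(j-1)}_{k,\ell-t}.\tag{10}$$

The arrays $\Gamma^{(j)}$ and $\Delta^{(j-1)}$ are independent.

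*Bias.* We claim that

$$\eta=\max_j\sum_{t=0}^\Lambda2^{ts}\max_k|E\Gamma^{(j)}_{kt}|\lesssim n^{-\nu}.\tag{11}$$

Lemma A2(b) handles $t=0$. If $\Lambda\ge1$, then $\delta_0^{-p}\asymp\bar n$, and Lemma A2(a) bounds the remaining sum by a constant times $\Lambda\delta_0^s+(M/\bar n)^{s/p}M/n$. The first term is $O(n^{-\nu})$. By (2), the second equals

$$\lambda_n^{1+s/p}\,\bar n^{1-s/p}(n\bar n)^{-s/(2s+p)}\le\lambda_n^{1+s/p}\,\bar n^{\,1-s/p-2s/(2s+p)}.$$

Both $s/p$ and $2s/(2s+p)$ exceed $1/2$, which proves (11).

Let $\mathsf b_j=\max_{k,\ell}\delta_\ell^{-s}|E\Delta^{(j)}_{k\ell}|$. Taking expectations in (10) gives $\mathsf b_j\le C+\eta\mathsf b_{j-1}$. Since $\mathsf b_0\le BM^{s/p}\lesssim n$, we obtain $\mathsf b_J\lesssim1$ for $J$ large enough.

*Variance.* Put $\mathcal N(\Theta)=\max_k|E\Theta_k|+\mathrm{sd}(\Theta)$. Let $\Gamma$ be an array of matrices, $\Delta$ an independent array of vectors, and $\sum_k|y_k|^2=1$. Conditioning on $\Delta$ gives

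$$\mathrm{var}\Big(\sum_ky_k^\top\Gamma_k\Delta_k\Big)\le\mathrm{sd}(\Gamma)^2\max_kE|\Delta_k|^2+\max_k|E\Gamma_k|^2\,\mathrm{sd}(\Delta)^2.$$

Hence $\mathcal N\{(\Gamma_k\Delta_k)_k\}\lesssim\mathcal N(\Gamma)\mathcal N(\Delta)$.

Next, $\delta_0^s\lesssim\bar n^{-1/2}$. For $\Lambda\ge1$ this follows from $s>p/2$. For $\Lambda=0$ we have $M\le\bar n$, so $\delta_0^s=M^{-s/p}\le\bar r_n\lesssim n^{-1/2}$.

Let $\mathsf v_j=\max_\ell2^{-\ell p/2}\mathcal N(\Delta^{(j)}_{\cdot\ell})$. Equations (10) and (11) and Lemma A2 now give

$$\mathsf v_j\lesssim\bar n^{-1/2}+\{\eta+(\Lambda+1)\bar n^{-1/2}\}\mathsf v_{j-1}\lesssim\bar n^{-1/2}+n^{-\nu}\mathsf v_{j-1}.$$

As $\mathsf v_0\le B$, we have $\mathsf v_{J-1}\lesssim\bar n^{-1/2}$ for $J$ large enough. Let $\Omega$ be the sum over $t$ in (10) at $(j,\ell)=(J,\Lambda)$, minus its mean. The same bounds give $\mathrm{sd}(\Omega)\lesssim n^{-\nu}2^{\Lambda p/2}\bar n^{-1/2}$. Finally, $2^{\Lambda p}/\bar n\asymp K\bar r_n^2$. $\square$

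**Proof (Lemma 1).** For one rotation, the estimation error is the sum in Lemma A1 plus $K^{-1}\sum_k\hat\omega_kv(x_0)^\top(\hat\beta_k-\beta_k)$. By Lemma A3, this second sum equals

$$K^{-1}\sum_k\hat a_k^\top\big(\hat R^{(J)}_{k\Lambda}-E\hat R^{(J)}_{k\Lambda}\big)+O_p(M^{-s/p})+o_p(\bar r_n),$$

where $\hat a_k=\hat\omega_k\tilde G_k^{-1}v(x_0)=a_k+O(n^{-\nu})$ uniformly, with high probability. Lemma A2(c) lets us replace $\hat a_k$ by $a_k$ at a cost of $o_p(\bar r_n)$. It also lets us replace $\tilde g=\tilde\omega_k^{-1/2}$ by $g=\omega_k^{-1/2}$ in the centered statistic, because

$$\tilde g_i\tilde g_j-g_ig_j=(\tilde g_i-g_i)\tilde g_j+g_i(\tilde g_j-g_j),\qquad \sup_x|\tilde g-g|\lesssim\epsilon_n.$$

With $H=H_\Lambda$, what remains is $(K/N)\sum_{i<j\in I_Q}H_{ij}(\psi_{ij}-E\psi_{ij})$. Its degenerate part is $(K/N)\sum_{i<j}H_{ij}\tilde\psi_{ij}$. Its linear part is $N^{-1}\sum_i(l_i-El_i)$, where $l_i=K\sum_{j\ne i}H_{ij}E(\psi_{ij}\mid O_i)$. On $S_i=k$, with $u=\omega_k^{1/2}$ and $f=e_kv$,

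$$l_i=u_i^{-1}a_k^\top\big[D_iZ_i(H^\circ u)_i-D_i\{H^\circ(u\mu_k)\}_i-Z_i\{H^\circ(uf)\}_i+\{H^\circ(uf\mu_k)\}_i\big].$$

Replacing $H^\circ$ by $\mathbb I$ turns this into $a_k^\top(D_i-f_i)\{Z_i-\mu_k(X_i)\}=\varphi_1(O_i)$. For each of the four functions $\phi$ to which $H^\circ$ is applied, (8) gives

$$|(\mathbb I-H^\circ)\phi|^2\lesssim N\delta_\Lambda^{2\min(s_e,s_m)}+M=o(N)$$

uniformly in $k$. Since $p(k\mid x)\lesssim1/K$, the replacement changes the linear part by a centered variable of variance $o(1/N)$.

Each fold plays the roles of $I_3$ and $I_Q$ once, so averaging over rotations gives (4). The bound on $E(U_n^2)$ follows from (8) and $E\tilde\psi_{ij}^2\lesssim1/K$. Finally, $E(\varphi^4\mid X)\lesssim1$ and $V_n\ge E\varphi_1^2\gtrsim K^{-1}\sum_ka_k^\top G_ka_k\gtrsim1$. $\square$

**Proof (Theorem 1).** Since $\lambda_n\to\infty$, both remainders in (4) are $o_p(\bar r_n)$.

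(a) Here $\bar r_n\sim n^{-1/2}$ and $U_n=o_p(n^{-1/2})$, so Lyapunov's theorem gives the result. Different rotations average $\varphi_1$ over different folds, and likewise $\varphi_2$. As these functions are uncorrelated, the joint limit of the $Q$ rotated estimates has independent components of equal variance.

(b) Let $b=N/M$, so that $b\gtrsim n^\nu$. Apply Bernstein's inequality to the monomials rescaled to each finest cube. With high probability, in every fold, each such cube contains a number of points of order $b$ and has Gram matrix at least $cb\,\mathbb I$. Hence $|H_{ij}|\lesssim1/b$. Also $H_{ii}\gtrsim1/b$, because the fitted space contains the constants on each cube. We condition on the covariates and work on this event.

To bound the variance below, put $\pi_i=K^{-1}\sum_k\{a_k^\top v(X_i)\}^2$ and

$$\chi_{ij}=1(S_i=S_j)\,a_{S_i}^\top v(X_i)\{A_i-e_{S_i}(X_i)\}\varepsilon_j.$$

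This variable has mean zero given $O_i$ and given $O_j$, so $E(\tilde\psi_{ij}\chi_{ij})=E(\psi_{ij}\chi_{ij})$. Only the term containing $\varepsilon_j^2$ contributes, and it has the same sign in every study. Therefore $|E(\tilde\psi_{ij}\chi_{ij})|\gtrsim\pi_i/K$. Since $E\chi_{ij}^2\lesssim\pi_i/K$, the Cauchy–Schwarz inequality gives $E\tilde\psi_{ij}^2\gtrsim\pi_i/K$.

Now $\sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii})\gtrsim1/b$, and $\sum_i\pi_i\gtrsim n$ with high probability. Thus $\mathrm{var}(U_n)\asymp KM/n^2$. The linear term has conditional mean zero, is uncorrelated with $U_n$, and has conditional variance $\{V_n+o_p(1)\}/n$. Hence $\varsigma_n\asymp\bar r_n$.

Because $H$ is block diagonal, the leading part of (4) is a sum of $QM$ independent centered variables, one for each fold and cube. The fourth moments of their linear parts sum to $O(Mb^2/n^4)=O(M^{-1}n^{-2})$.

For the quadratic parts, use

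$$|\tilde\psi_{ij}|\lesssim\{1(S_i=S_j)+K^{-1}\}(1+|Y_i|+|Y_j|).$$

A product of four such terms has mean zero unless every index occurs at least twice. Within a cube, $O(b^2)$ products use a single pair, and each has mean $O(K^{-1})$. The other $O(b^4)$ relevant products use at least two distinct pairs, and each has mean $O(K^{-2})$. The fourth moments therefore sum to at most a constant times

$$M(K/n)^4(b^{-2}K^{-1}+K^{-2})\asymp(KM/n^2)^3+M^{-1}(KM/n^2)^2.$$

Both sums are $o(\bar r_n^4)$, since $\bar r_n\to0$ and $M\to\infty$. Lyapunov's theorem gives the conditional limit, and hence the unconditional one. $\square$

**Proof (Theorem 2).** Formula (5) follows from $E\varphi_1^2=K^{-1}\sum_k\sigma_k^2a_k^\top G_ka_k$ and $E\varphi_2^2=\langle h^*,\nabla\Phi_F(\gamma)h^*\rangle=\langle w,h^*\rangle$.

Let $\bar\varepsilon=\varepsilon1(|\varepsilon|\le n^{1/4})$ and

$$\varepsilon^\circ=\frac{\bar\varepsilon-E(\bar\varepsilon\mid A,X,S)}{E(\bar\varepsilon^2\mid A,X,S)}.$$

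Then $|\varepsilon^\circ|\lesssim n^{1/4}$. Given $(A,X,S)$, this variable has mean zero, covariance one with $\varepsilon$, and variance $\sigma_S^{-2}+o(1)$ uniformly.

To define $P_{n,t}$, keep $F$ and the $e_k$, replace $\gamma$ by $\gamma+tn^{-1/2}h^*$, and multiply the conditional law of $Y$ by

$$1+tn^{-1/2}\sigma_S^2a_S^\top v(X)\{A-e_S(X)\}\varepsilon^\circ=1+O(n^{-1/4}).$$

This leaves $m_k$ unchanged and replaces $\beta_k$ by $\beta_k+tn^{-1/2}\sigma_k^2a_k$. The assumptions thus hold with $2B$ for large $n$. Uniformly in $|t|\le T$, the Fisher information of the sample is $\mathcal I(t)=V_n+o(1)$. By (5) and (6), $\theta(t)=n^{1/2}\tau_{n,t}(x_0)$ also has derivative $V_n+o(1)$.

For the prior density $T^{-1}\cos^2\{\pi t/(2T)\}$ on $[-T,T]$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared-error risk for $\theta(t)$ below by

$$\frac{\{E\,\theta'(t)\}^2}{E\,\mathcal I(t)+\pi^2/T^2}=\frac{V_n^2}{V_n+\pi^2/T^2}+o(1).$$

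Since $V_n\asymp1$, this proves the lower bound. Theorem 1(a) applies along $P_{n,t}$, where the variance is $V_n+o(1)$, and gives the last assertion. $\square$

**Proof (Theorem 3).** (a) For bounded $\lambda_n$, every term in (4) is $O_p(r_n)$. This holds along every sequence of laws, and hence uniformly.

(b) Take $X$ uniform, $\gamma=0$ and $Y\in\{-1,1\}$, and write $T=2A-1$. Suppose a study has propensity score $(1+\xi)/2$, outcome mean $m$ and constant effect $\tau$. The conditional probabilities of $(T,Y)$ are then

$$\tfrac14(1+\xi T+mY+\zeta TY),\qquad \zeta=\xi m+(1-\xi^2)\tau/2.\tag{12}$$

It suffices to find two priors on $\mathcal P_n$, each with a fixed value of $\tau$, such that these values differ by order $r_n$ and the mixture laws of the data have Kullback–Leibler divergence at most $1/2$. Pinsker's inequality and the two-point testing bound then give the claim.

If $M_*<\bar n$, then $r_n\le2n^{-1/2}$. Take $\xi=m=0$ and $\tau\in\{0,cn^{-1/2}\}$. The divergence is at most $c^2/4$.

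Now let $M_*\ge\bar n$, and put $\delta=c_0(n\bar n)^{-1/(2s+p)}$ for a small $c_0>0$. Then $\bar n\delta^p\le c_0^p$ and $\delta^s\asymp r_n$. Choose a smooth $\phi$ supported in $(-1,1)^p$ with $\sum_{j\in\mathbb Z^p}\phi(x-j)^2=1$. With independent uniform signs $\vartheta_{kj}$, let

$$W_k(x)=\sum_j\vartheta_{kj}\phi(x/\delta-j).$$

This function is bounded, has $EW_k(x)=0$ and $EW_k(x)^2=1$, and has Hölder norm $O(\delta^{-t})$ of each order $t$. Put $\alpha=c_1\delta^{s_e}$ and $\alpha'=c_1\delta^{s_m}$. The two priors are defined as follows in study $k$.

- If $s_m\le s_e$, take $\xi=\pm\alpha W_k$, $m=\alpha'W_k$ and $\tau=\mp2\alpha\alpha'/(1-\alpha^2)$. Then $\zeta=\pm\alpha\alpha'(W_k^2-1)/(1-\alpha^2)$.
- If $s_m>s_e$, take $\xi=aW_k$, $m=0$ and $\tau=1/\{4(1-a^2)\}$, with $a=0$ or $a=\alpha$. Then $\zeta=1/8-a^2(W_k^2-1)/\{8(1-a^2)\}$.

For small $c_1$, all these laws belong to $\mathcal P_n$, and the probabilities in (12) are at least $1/8$. In both cases the two effects differ by order $\delta^s$, and a single observation has the same mixture law under the two priors.

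Condition on all $(X_i,S_i)$, whose law is the same under both priors. Join two individuals if they share a study and their covariates are within $2\delta$ in the maximum norm. Distinct connected components involve disjoint signs, so both mixtures factor over components.

For a component of size $r$, expand the product of the $r$ parentheses in (12) and average over the signs. Since $\zeta$ is even in $W_k$, terms with an odd total number of factors $\xi$ and $m$ vanish. Consider a remaining term that differs between the priors. In the first case, it contains a factor $\zeta$, or both a factor $\xi$ and a factor $m$. In the second case, after writing $\zeta=1/8+(\zeta-1/8)$, it contains a factor $\zeta-1/8$ or two factors $\xi$. Each such term carries a factor of order $\delta^s$.

The two averaged products therefore differ by at most $C^r\delta^s$, and each is at least $2^{-r}$. After enlarging $C$, the chi-squared divergence on the component is at most $C^r\delta^{2s}$. It is zero for $r=1$.

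Counting spanning trees bounds the expected number of components of size $r$ by

$$\binom nr r^{r-2}\{(4\delta)^p/K\}^{r-1}\le ne^r(4^p\bar n\delta^p)^{r-1}.$$

The total Kullback–Leibler divergence is consequently at most

$$n\delta^{2s}\sum_{r\ge2}(Ce)^r(4^p\bar n\delta^p)^{r-1}\lesssim n\bar n\delta^{2s+p}=c_0^{2s+p},$$

with a constant that does not depend on $c_0$ once $c_0$ is small. Choosing $c_0$ small enough makes this at most $1/2$. $\square$
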